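\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\Large \bf Saddle Flow Dynamics: A Nearest-Point Proof for Observable Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of You and Mallada that the saddle flow of a convex-concave function with an observable certificate converges to a saddle point. The proof identifies the limit in advance: it is the point in the closure of the trajectory that is nearest to the saddle point of the certificate. No invariance principle, limit set, existence theorem or second Lyapunov function is needed. The same proof covers projected flows on arbitrary closed convex sets, with gradients that are merely continuous.
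\end{abstract}

\section{Introduction}

Many optimization algorithms are most easily understood through the differential equations behind them. For min-max problems the basic such equation is the saddle flow, which decreases a function in one group of variables and increases it in the other. Its analysis goes back to Arrow, Hurwicz and Uzawa \cite{ahu}.

Convexity-concavity alone does not make this flow converge, as the circular orbits generated by $S(x,y)=xy$ show. Oscillations can be excluded by strict convexity or concavity \cite{cmc,goebel}, by augmenting a Lagrangian \cite{hobd}, or through an explicit description of the limiting solutions \cite{hl}.

You and Mallada \cite{ym} found a single condition, the existence of an \emph{observable certificate}, that covers strict convexity-concavity as well as proximal and separable regularization. Their main theorem states that it forces every trajectory to converge to a saddle point. The proof has two stages. LaSalle's invariance principle gives convergence to a set of equilibria, and a Lyapunov function centered at a new point then gives convergence to one of them. The extended version with Liu \cite{ylm} treats projections onto polyhedra for functions with Lipschitz gradients, using an invariance principle for discontinuous systems.

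We replace both stages with one minimization. In the closure of a trajectory, take the point nearest to the saddle point of the certificate. The flow cannot bring this point any nearer, so the certificate vanishes and the point is at rest. Since trajectories never move apart, it is the limit.

The tools are classical. Trajectories do not move apart because saddle operators are monotone \cite{rock,brezis}, a fact applied to saddle flows in \cite{goebel,hl}. Limits of time shifts underlie the theory of contraction semigroups of Dafermos and Slemrod \cite{ds}, which, with \cite{hl}, is the closest earlier work in method. Choosing a minimizer that the dynamics cannot improve is familiar from the usual proof of Edelstein's fixed-point theorem \cite{edelstein}. Our contribution is the way these tools are combined, which makes the theory of limit sets unnecessary.

Section~\ref{sec:form} fixes the setting. Section~\ref{sec:conv} proves the main theorem and compares the proof with existing ones. Section~\ref{sec:proj} treats projected flows, and Section~\ref{sec:concl} concludes.

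\subsubsection*{Notation}
The norm $\norm{\cdot}$ is Euclidean, and inequalities between vectors are entrywise. We write $z=(x,y)$ and $z_\star=(x_\star,y_\star)$ for points of $\R^n\times\R^m$.

\section{Problem Formulation}\label{sec:form}

Let $S:\R^n\times\R^m\to\R$. The state space is $\D=\R^n\times\R^m$ until Section~\ref{sec:proj}.

\begin{definition}[Saddle Point]\label{def:saddle}
We call $z_\star\in\D$ a saddle point of $S$ if
\begin{equation}\label{eq:saddle}
S(x_\star,y)\le S(x_\star,y_\star)\le S(x,y_\star)\quad\text{for all }(x,y)\in\D .
\end{equation}
\end{definition}

This is the form of the definition used in the assumptions and proofs of \cite{ym}. Without constraints, such a point is stationary and is not a strict local extremum.

\begin{assumption}\label{ass:cc}
The function $S$ is of class $\mathcal C^1$, convex in $x$ for each $y$, and concave in $y$ for each $x$, and it has a saddle point.
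\end{assumption}

The saddle flow dynamics are
\begin{equation}\label{eq:flow}
\dot z=F(z):=\begin{bmatrix}-\nabla_xS(x,y)\\ +\nabla_yS(x,y)\end{bmatrix},
\end{equation}
and a \emph{trajectory} is a solution on $[0,\infty)$.\footnote{No solution is lost. By \eqref{eq:key} below, $\norm{z(t)-z_\star}$ is non-increasing for any saddle point $z_\star$, so every solution extends to $[0,\infty)$.}

\begin{definition}[Observable Certificate \cite{ym}]\label{def:cert}
A map $h:\D\to\R^2$ is an observable certificate of $S$ if, for some saddle point $z_\star$ and all $z\in\D$,
\begin{equation}\label{eq:cert}
0\le h(z)\le
\begin{bmatrix}S(x_\star,y_\star)-S(x_\star,y)\\ S(x,y_\star)-S(x_\star,y_\star)\end{bmatrix},
\end{equation}
and every trajectory along which $h$ vanishes identically is constant.
\end{definition}

\begin{assumption}\label{ass:cert}
An observable certificate of $S$ exists.
\end{assumption}

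No regularity of $h$ is assumed. For $z=(x,y)$ and $q=(x',y')$, define the gap
\[
G(z,q):=S(x,y')-S(x',y)=-G(q,z).
\]
Then $G(z,z_\star)$ is the sum of the two upper bounds in \eqref{eq:cert}. Also, \eqref{eq:saddle} is equivalent to $G(\cdot,z_\star)\ge0$ on $\D$, as one sees by setting $x=x_\star$ or $y=y_\star$.

\section{Asymptotic Convergence}\label{sec:conv}

We first prove the main theorem of \cite{ym}, and then identify the steps of earlier proofs that have been removed.

\subsection{The Nearest Point}

\begin{theorem}[Sufficiency of Observable Certificates {\cite[Theorem~1]{ym}}]\label{th:main}
Under Assumptions~\ref{ass:cc} and \ref{ass:cert}, every trajectory of \eqref{eq:flow} converges to a saddle point of $S$.
\end{theorem}

\begin{proof}
The tangent inequalities for the convex function $S(\cdot,y)$ and the concave function $S(x,\cdot)$ give, for every $q=(x',y')$,
\begin{align}
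(z-q)^TF(z)&=(x'-x)^T\nabla_xS(z)-(y'-y)^T\nabla_yS(z)\nonumber\\
&\le S(x',y)-S(x,y')=-G(z,q).\label{eq:key}
\end{align}
Hence two trajectories $z$ and $\tilde z$ never move apart:
\begin{equation}\label{eq:apart}
\frac{d}{dt}\,\frac12\norm{z-\tilde z}^2\le-G(z,\tilde z)-G(\tilde z,z)=0 .
\end{equation}

Fix a trajectory $z$, and let $h$ and $z_\star$ be as in Definition~\ref{def:cert}. Let $K$ be the closure of $\{z(t):t\ge0\}$, and \emph{let $p$ be a point of $K$ nearest to $z_\star$}. Choose times $s_k\ge0$ with $z(s_k)\to p$. By \eqref{eq:apart}, the shifted trajectories $z_k(t):=z(s_k+t)$ satisfy
\[
\sup_{t\ge0}\norm{z_k(t)-z_l(t)}\le\norm{z(s_k)-z(s_l)} .
\]
They therefore converge, uniformly on $[0,\infty)$, to a curve $w$ in $K$ with $w(0)=p$. As $F$ is continuous, we may pass to the limit in $z_k(t)=z_k(0)+\int_0^tF(z_k)\,d\tau$, so $w$ is a trajectory.

Integrating \eqref{eq:key} along $w$ with $q=z_\star$ yields
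\[
\int_0^tG(w,z_\star)\,d\tau\le\frac12\norm{p-z_\star}^2-\frac12\norm{w(t)-z_\star}^2\le0 ,
\]
where the last inequality is the choice of $p$. The integrand is continuous and non-negative, so it vanishes identically. By \eqref{eq:cert} so does $h(w)$, and observability gives $w\equiv p$.

The uniform convergence $z_k\to w$ now reads $\sup_{t\ge s_k}\norm{z(t)-p}\to0$, so $z(t)\to p$. Finally, \eqref{eq:key} along the constant trajectory $w$ gives $G(q,p)\ge0$ for all $q$, so $p$ is a saddle point.
\end{proof}

\subsection{Revisiting Existing Proofs}

Inequality \eqref{eq:key} is the standard Lyapunov computation, which \cite{ym} performs with $q=z_\star$. The proofs differ in what follows it.

\subsubsection{LaSalle's Principle}
The proof in \cite{ym}, together with the principle that it cites \cite[Lemma~4.1 and Theorem~4.4]{khalil}, establishes five facts:
\begin{itemize}
\item[(a)] the trajectory stays in a compact set;
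\item[(b)] its limit set is nonempty and attracts it;
\item[(c)] the Lyapunov function is constant on the limit set;
\item[(d)] the limit set is invariant;
\item[(e)] convergence to a set of saddle points implies convergence to one of them.
\end{itemize}
Above, the choice of $p$ replaces (a)--(c), and it requires only that a nonempty closed subset of Euclidean space have a point nearest to $z_\star$. Fact (d) rests on existence, uniqueness and continuous dependence of solutions, or on an Arzel\`a--Ascoli argument when $F$ is merely continuous. It is replaced by the one-line estimate \eqref{eq:apart} and the Cauchy criterion. Step (e), which is also a separate stage in \cite{cmc,goebel} (see \cite[Remark~6]{hobd}), disappears because the shifts converge on the whole half-line.

\subsubsection{Contraction Semigroups}
One could instead construct the semiflow of \eqref{eq:flow} and invoke the theorem that a nonexpansive semiflow acts on its limit sets by isometries \cite{ds}, \cite[Proposition~16]{hl}. That route needs an existence theorem and a structure theorem for limit sets. The proof above uses neither, since it involves only the given trajectory, its shifts, and one limit of them.

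\section{Projected Saddle Flow Dynamics}\label{sec:proj}

Now let $\D=\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\R^n$ and $\mathcal Y\subseteq\R^m$ are nonempty, closed and convex. The tangent cone $T(z)$ at $z\in\D$ is the closure of $\{\lambda(q-z):\lambda\ge0,\ q\in\D\}$. Let $\Pi(z,v)$ be the point of $T(z)$ nearest to $v$. The projected dynamics are
\begin{equation}\label{eq:pflow}
\dot z=\Pi(z,F(z)).
\end{equation}
A trajectory is now a locally absolutely continuous curve $z:[0,\infty)\to\D$ that satisfies \eqref{eq:pflow} almost everywhere. The existence of trajectories is classical \cite{brezis} and is not used below.

For $\D=\R^n\times\R^m_{\ge0}$, \eqref{eq:pflow} is the entrywise projected flow of \cite{ym}. As made explicit in \cite{ylm}, Definitions~\ref{def:saddle} and \ref{def:cert}, and with them both assumptions, now refer to the set $\D$ and to trajectories of \eqref{eq:pflow}.

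\subsection{The Nearest Point for Projected Flows}

\begin{theorem}[Sufficiency for Projected Flows]\label{th:proj}
Under Assumptions~\ref{ass:cc} and \ref{ass:cert}, every trajectory of \eqref{eq:pflow} converges to a saddle point of $S$ in $\D$.
\end{theorem}

We use the elementary description of the projection onto a closed convex cone: $u=\Pi(z,v)$ if and only if $u\in T(z)$ and
\begin{equation}\label{eq:cone}
(v-u)^Tu=0,\qquad (v-u)^Td\le0\ \text{ for all }d\in T(z).
\end{equation}
In particular, at every time at which \eqref{eq:pflow} holds, we have $\norm{\dot z}\le\norm{F(z)}$ and, taking $d=q-z$,
\begin{equation}\label{eq:vi}
(z-q)^T\dot z\le(z-q)^TF(z)\quad\text{for all }q\in\D .
\end{equation}
Only the passage to the limit needs a new justification. For this we integrate \eqref{eq:vi}, a standard device for monotone evolution equations \cite{brezis}.

\begin{lemma}[Limits of Trajectories]\label{lm:limit}
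If trajectories $z_k$ of \eqref{eq:pflow} converge uniformly to $w$, then $w$ is a trajectory of \eqref{eq:pflow}.
\end{lemma}

\begin{proof}
The curve $w$ is continuous and lies in $\D$. On each bounded interval $F(z_k)\to F(w)$ uniformly, so the bound $\norm{\dot z_k}\le\norm{F(z_k)}$ gives the $z_k$ a common Lipschitz constant there. Thus $w$ is locally Lipschitz, and hence differentiable almost everywhere.

Integrate \eqref{eq:vi} along $z_k$ and let $k\to\infty$. For all $q\in\D$ and $t,\delta>0$, this gives
\begin{multline*}
\frac12\norm{w(t+\delta)-q}^2-\frac12\norm{w(t)-q}^2\\
\le\int_t^{t+\delta}(w-q)^TF(w)\,d\tau .
\end{multline*}
Fix $t>0$ at which $w$ is differentiable, divide by $\delta$, and let $\delta\downarrow0$. At this time $(F(w)-\dot w)^T(q-w)\le0$ for all $q\in\D$, and therefore $(F(w)-\dot w)^Td\le0$ for all $d\in T(w)$. Both vectors
\[
\pm\dot w(t)=\lim_{\delta\downarrow0}\frac{w(t\pm\delta)-w(t)}{\delta}
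\]
belong to $T(w(t))$, so $(F(w)-\dot w)^T\dot w=0$. By \eqref{eq:cone}, $\dot w=\Pi(w,F(w))$ at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:proj}]
The proof of Theorem~\ref{th:main} uses three properties of the dynamics. First, shifts of trajectories are trajectories, which is clear for \eqref{eq:pflow}. Second, along a trajectory, at almost every time,
\[
(z-q)^T\dot z\le-G(z,q)\quad\text{for all }q\in\D ,
\]
which follows from \eqref{eq:vi} and \eqref{eq:key}. Third, uniform limits of trajectories are trajectories, which is Lemma~\ref{lm:limit}. The squared distances in that proof are locally absolutely continuous, so almost-everywhere bounds on their derivatives can be integrated. The proof therefore applies unchanged.
\end{proof}

\begin{remark}
Theorem~\ref{th:proj} contains the projected theorem of \cite[Section~IV]{ym}. It also contains \cite[Theorem~7]{ylm}, which assumes that $\mathcal X$ and $\mathcal Y$ are polyhedra and that $\nabla S$ is Lipschitz. That result is derived from well-posedness of \eqref{eq:pflow}, an invariance principle for Carath\'eodory systems, and invariance of limit sets \cite[Lemmas~2, 5 and 6]{ylm}. Neither these lemmas nor the two extra hypotheses are needed here.
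\end{remark}

\section{Conclusion}\label{sec:concl}

Under an observable certificate, a trajectory of the saddle flow converges to the point of its closure nearest to the saddle point of the certificate. Starting from this point reduces the theorem of You and Mallada to one convexity inequality and one Cauchy sequence. The same argument applies to projections onto arbitrary closed convex sets.

\end{document}
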